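# Meta-Learning Bandits Takes $T^{K/4}$ Training Tasks, With or Without Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

How many training tasks does it take to learn a nearly Bayes-optimal exploration policy? Existing upper bounds leave this undetermined even for multi-armed bandits. We answer the question for $K$-armed Gaussian bandits with horizon $T$ and an arbitrary prior over the vector of means. We treat that vector as a latent state that is revealed in hindsight during training. Planning on the revealed tasks, with a simple guard on the resulting policy, attains $1+\epsilon$ times the optimal Bayes regret plus an explicit additive term. For fixed $K$ and $\epsilon$, a lower bound shows that this term is optimal up to logarithms at every sample size. In particular, training begins to help in the worst case at $T^{K/4}$ tasks. The same rate holds, up to a polylogarithmic additive term, when training tasks are seen only through bandit feedback.

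## 1 Introduction

A bandit algorithm that knows the distribution of its tasks can explore far less than one that does not. When the arms are correlated, a few pulls of one arm may identify the best of the others. Meta-learning aims to acquire such behavior from past tasks (Duan et al., 2016; Wang et al., 2016). Tamar et al. (2022) and Rimon et al. (2022) asked how many tasks are required to approach the Bayes-optimal policy. Their general upper bounds are exponential in the horizon or assume a smooth prior density. To our knowledge, no matching upper and lower bounds are known for arbitrary priors, even with two arms.

We approach the question through the *hindsight observability* of Lee et al. (2023). In their model, a policy must act on observations alone, but the learner sees the latent state after each training episode. Estimation can then take place in the latent space, however complicated the policy. Their lower bound shows what remains difficult: the history serves as an address that selects one of many small subproblems, and each must be learned separately.

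In a bandit, the latent state is the vector of means, and the address consists of its digits. Reading these digits costs regret. The best arm can be measured to precision $T^{-1/2}$ for free. A good policy pulls a poor arm only about $\sqrt T$ times, which gives precision $T^{-1/4}$. Reading is worthwhile only if some second arm is nearly tied with the best. This leaves $T^{1/2}\cdot T^{(K-2)/4}=T^{K/4}$ addresses, and we show that this count governs learning.

**Our contributions.** For $N$ training tasks, define

$$
\Psi(N)=\max_{1\le R\le \sqrt T}\ \min\Big\{R,\ \frac{T^{3/2}R^{K/2-2}}{N}\Big\}. \tag{1}
$$

1. We give an algorithm whose Bayes regret is at most $1+\epsilon$ times the optimum plus $\widetilde O(\Psi(N))$, for every prior. The underlying generalization bound is uniform over all history-dependent policies.
2. We show that an additive $\widetilde\Omega(\Psi(N))$ is necessary, even if $1+\epsilon$ is replaced by an arbitrarily large constant.
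3. We obtain the additive term $\widetilde O(\Psi(N)+1)$ without hindsight, using $T$ pulls per training task.

The rate equals $\sqrt T$ for $N\le T^{K/4}$. For larger $N$ it is as follows.

| Arms | $\Psi(N)$ for $N\ge T^{K/4}$ |
|---|---|
| $K=2$ | $\min\{T^{3/4}/N^{1/2},\ T^{3/2}/N\}$ |
| $K=3$ | $\min\{T/N^{2/3},\ T^{3/2}/N\}$ |
| $K\ge4$ | $T^{(K+2)/4}/N$ |

## 2 Related Work

The closest work is that of Tamar et al. (2022) and Rimon et al. (2022), who study general Markov decision processes (MDPs) with fully revealed training tasks. The former's general bound grows exponentially with $T$. The latter estimate the prior with kernels and obtain excess Bayes regret $\widetilde O(TN^{-\alpha/(2\alpha+d)})$ for an $\alpha$-Hölder density in dimension $d$, where $\alpha\le1$. With $d=K$, this falls below the prior-free rate $\sqrt T$ only after at least $T^{K/2+1}$ tasks. We need $T^{K/4}$ tasks and no density.

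Kveton et al. (2021) and Basu et al. (2021) meta-learn parametric priors for Thompson sampling. Simchowitz et al. (2021) bound the effect of total variation error in the prior. Arbitrary priors cannot be learned in that metric. Ye et al. (2023) and Mutti and Tamar (2024) bound test-time regret through properties of the task family, whereas our benchmark is the Bayes-optimal policy.

Kwon et al. (2021) and Zhou et al. (2023) study finitely many latent MDPs whose identity is revealed in hindsight. Lee et al. (2023) extend this feedback to general partially observable problems and list meta-learning as an application. We adapt two of their ideas: estimation in the latent space through a linear representation of history-dependent values, and a lower bound made of addressed subproblems. We use none of their theorems.

Several other ingredients are known. The guard uses successive elimination (Even-Dar et al., 2006). Our variance calculation is of the kind used for Gaussian-smoothed empirical measures (Goldfeld et al., 2020), and it leads to a Shtarkov (1987) integral. Within one address, the lower bound uses the tradeoff behind the Pareto regret frontier (Lattimore, 2015).

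## 3 Meta-Learning Bandits with Hindsight

### 3.1 Preliminaries

Fix $K\ge2$ and $T\ge2$. A task is a vector $\theta\in[0,1]^K$, and each pull of arm $a$ returns an independent $\mathcal N(\theta_a,1)$ reward. The gaps are $\Delta_a(\theta)=\max_b\theta_b-\theta_a$. Policies may be randomized and history-dependent. For a policy $\pi$ and a prior $G$ on $[0,1]^K$, let

$$
\mathrm{Reg}(\pi,\theta)=\mathbb E\sum_{t=1}^T\Delta_{a_t}(\theta),\qquad
\mathrm{Reg}(\pi,G)=\mathbb E_{\theta\sim G}\,\mathrm{Reg}(\pi,\theta),\qquad
B(G)=\min_\pi\mathrm{Reg}(\pi,G).
$$

The minimum is attained by backward induction. The MOSS algorithm has regret at most $39\sqrt{KT}+K$ on every task (Lattimore and Szepesvári, 2020, Theorem 9.1), so $B(G)$ satisfies the same bound.

We regard $K$ as fixed. The symbol $\lesssim$ hides constants depending only on $K$. The symbols $\widetilde O$ and $\widetilde\Omega$ also hide logarithms and the dependence on the approximation factor. Throughout, $L_0=8\log(2KTN)$.

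### 3.2 Training with hindsight

The learner meets $N\ge1$ independent tasks $\theta^1,\dots,\theta^N\sim G$, and each $\theta^i$ is revealed when its task ends. This is the situation, for example, when training takes place in simulators with known parameters. The learner then outputs a policy $\hat\pi$ for a new task from $G$, whose means stay hidden. We write $\hat G$ for the empirical distribution of the training tasks.

### 3.3 Comparison with finite latent models

One could discretize $\theta$ and apply a result for finitely many latent states. An unrestricted policy can measure every mean to precision of order $T^{-1/2}$, so this takes at least order $T^{K/2}$ states. Our exponent is half as large because we count only the measurements that a policy with small regret can afford.

## 4 Learning with an Arbitrary Prior

### 4.1 The guarded planning algorithm

**Definition 4.1 (Planner).** Given a finitely supported prior $G'$, the planner returns a policy $\mathsf{Plan}(G')$ that minimizes $\mathrm{Reg}(\cdot,G')$.

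The policy $\mathsf{Plan}(\hat G)$ may ignore an arm that was never best in training. It may also rely on fine details of the training tasks. We control both problems by running it inside Algorithm 1.

> **Algorithm 1: $\mathsf{Guard}(\pi)$**, with parameters $\epsilon,L,r$.
>
> In each round:
>
> 1. Let $n_a$ be the number of pulls of arm $a$ so far and $\mu_a$ their mean reward, with $\mu_a=0$ if $n_a=0$. Set $w_a=\sqrt{L/(n_a+1)}$.
> 2. Set $\lambda=\max_a(\mu_a-w_a)$. Call $a$ *plausible* if $\mu_a+w_a\ge\lambda$. Let $j$ be a least-pulled plausible arm.
> 3. Set $\rho=\max_a n_a(\lambda-\mu_a-w_a)_+$ and $s=r+\epsilon\rho/(8K\sqrt L)$.
> 4. If only $j$ is plausible, pull $j$. The round is *settled*.
> 5. Otherwise, if $n_j+1\le s^2$, pull $j$. The round is *forced*.
> 6. Otherwise, pull the next arm requested by $\pi$ and pass the reward to $\pi$. The round is *free*.

The policy $\pi$ sees only the free rounds. The quantity $\rho$ is regret that the data certify has already been paid. The guard spends an initial allowance, plus an $\epsilon$ fraction of $\rho$, on checking the plausible arms.

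### 4.2 Regret and sample complexity bounds

**Theorem 4.2.** *Let $\epsilon\in(0,1/4]$, $L=L_0$ and $r=\Psi(N)$. For every prior $G$ there is a nonnegative function $Z$ of the training tasks such that, simultaneously for all policies $\pi$,*

$$
\mathrm{Reg}(\mathsf{Guard}(\pi),G)\le(1+4\epsilon)\,\mathrm{Reg}(\pi,\hat G)+Z,
\qquad
\mathbb EZ\lesssim L_0^{3K/2+2}\,\epsilon^{-K/2-1}\,\Psi(N).
$$

*In particular, $\hat\pi=\mathsf{Guard}(\mathsf{Plan}(\hat G))$ satisfies*

$$
\mathbb E\,\mathrm{Reg}(\hat\pi,G)\le(1+4\epsilon)B(G)+\mathbb EZ.
$$

The proof is in Appendix B. We note three consequences.

- **The policy class does not matter.** The first inequality applies to an approximate planner or a trained network of any size. Optimization error enters only through training regret.
- **Small Bayes regret is preserved.** With $T^{\max\{6,K+2\}/4}$ tasks, the additive term is polylogarithmic for fixed $\epsilon$.
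- **The lifelong cost is logarithmic in the number of tasks.** Suppose that we run MOSS on the first task and replan after every task. Since $\Psi(N)\le T^{\max\{6,K+2\}/4}/N$, the expected regret over $M$ tasks is at most $(1+4\epsilon)MB(G)+\widetilde O(T^{\max\{6,K+2\}/4})$.

**Proof intuition.** Consider free rounds with $s\approx R$. Two arms are still plausible, and their common level has about $\sqrt T$ distinguishable values. Every other arm has cost at most about $R$ in certified regret, so it has about $\sqrt R$ distinguishable values. This gives $\sqrt T R^{(K-2)/2}$ addresses. The guard has measured all plausible arms to precision $1/R$, so a mistake costs at most about $T/R$. Each address contributes an error of $1/N$ times this cost, which gives the second term in (1). The initial allowance removes the scales below $r$ and accounts for the first term.

## 5 Limits of Meta-Learning Bandits

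**Theorem 5.1.** *Fix $K\ge2$ and $A\ge1$. There are $c>0$ and $T_0$, depending only on $K$ and $A$, with the following property. For all $T\ge T_0$, all $N\ge1$ and every learner with hindsight, some finitely supported prior $G$ satisfies*

$$
\mathbb E\,\mathrm{Reg}(\hat\pi,G)\ge A\cdot B(G)+\frac{c\,\Psi(N)}{(\log T)^K}.
$$

The proof is in Appendix C. The two theorems also locate the threshold for the purely additive criterion of Rimon et al. (2022).

**Corollary 5.2.** *Fix $K$ and $\nu>0$, and let $N=\lfloor T^\nu\rfloor$ with $T\to\infty$. The minimax value of $\mathbb E\,\mathrm{Reg}(\hat\pi,G)-B(G)$ is $T^{1/2-o(1)}$ if $\nu\le K/4$. If $\nu>K/4$, it is $O(T^{1/2-\gamma})$ for some $\gamma>0$.*

*Proof.* The first claim follows from Theorem 5.1 with $A=1$ and the MOSS bound. For the second, use $B(G)\lesssim\sqrt T$ and $\Psi(N)\le\sqrt T\,(T^{K/4}/N)^{1/2}$ in Theorem 4.2, with $\epsilon=T^{-\gamma}$ for small enough $\gamma$. ∎

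**Intuition for the construction.** The means of arms $1,3,\dots,K$ form an address. Each address holds two tasks, in which arm 2 is worse or better than arm 1 by about $1/R$. The second task occurs only at a few marked addresses, and it is rare even there. A policy that knows the marks reads the address and tests arm 2 only where necessary. A learner that has not seen the rare tasks must either test everywhere or miss them. Both choices cost about $R$.

## 6 Generalization to Unlabeled Tasks

Now suppose that $\theta^i$ is never revealed. The learner may pull $T$ arms in each training task, and rewards collected in training do not count toward its performance.

**Theorem 6.1.** *For every $\epsilon\in(0,1]$ there is a learner in this protocol such that, for every prior $G$,*

$$
\mathbb E\,\mathrm{Reg}(\hat\pi,G)-(1+\epsilon)B(G)\lesssim(L_0/\epsilon)^{O(K)}\,(\Psi(N)+1).
$$

The algorithm and proof are in Appendix D. Theorem 5.1 still applies, because a learner that knows $\theta^i$ can simulate its rewards. The two protocols therefore have the same minimax rate whenever $\Psi(N)\ge1$.

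**Proof intuition.** A small fraction of each task's pulls provides a noisy hindsight label. The remaining pulls let us evaluate all guarded policies at once. The label adds variance of order $T$ to a regret estimate. Scale $R$ is reached only after paying about $R$, so the ratio of variance to cost is $T/R$. The analysis with exact labels already pays this factor.

## 7 Discussion

We determined, up to logarithms, the minimax additive cost of competing with any fixed multiple $1+\epsilon$ of the optimal Bayes regret. We also found the threshold $T^{K/4}$ for purely additive excess regret.

We have not determined the optimal dependence on $\epsilon$, so the exact rate of the purely additive excess above the threshold remains open. The powers of the logarithms grow with $K$. Our results are statistical: the guard is cheap to run, but exact planning need not be.

## A Types and a Linear Representation of Regret

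In this appendix and in Appendices B.1–B.3, the guard has parameters $\epsilon\le1/4$, $L\ge L_0$ and $r\ge\Psi(N)$, and it runs for $H\le T$ rounds.

We draw the rewards in advance as a table, whose $n$th entry in row $a$ is returned by the $n$th pull of arm $a$. The randomness of $\pi$ is an independent seed. Let $D=\sum_{t\le H}\Delta_{a_t}(\theta)$ be the regret of the guarded run. Write $V(\pi,\theta)=\mathbb ED$, and let $F(\pi,\theta)$ be the part of this expectation that comes from free rounds. Replacing $\theta$ by a prior means averaging over it.

The free rounds form an initial segment of a run of $\pi$, which can be completed to $T$ rounds with fresh rewards. Gaps are nonnegative, so

$$
F(\pi,\theta)\le\mathrm{Reg}(\pi,\theta). \tag{2}
$$

Fix $\kappa\in(0,1]$. The *type* of a free round is the pair $c=(m,R)$ defined as follows:

- $m_a$ is the least element of $\{\lfloor(1+\kappa)^i\rfloor:i\ge0\}$ that is at least $n_a+1$;
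- $R$ is the least element of $\{\min(2^i,\sqrt T):i\ge0\}$ that strictly exceeds $s$.

Such an $R$ exists because $s<\sqrt{n_j+1}\le\sqrt T$ in a free round. By construction,

$$
n_a+1\le m_a\le(1+\kappa)(n_a+1),\qquad
r\le s<R\le\max\{1,2s\}\le2\sqrt{n_j+1}. \tag{3}
$$

Let $\mathcal C$ contain the pairs $(m,R)$ in which $m$ comes from counts with $\sum_an_a<H$ and $R>r$ is a grid value. Then $|\mathcal C|\le L(L/\kappa)^K$. Every such $R$ exceeds $\Psi(N)$, so (1) gives

$$
T^{3/2}R^{K/2-2}\le N\,\Psi(N). \tag{4}
$$

Let $Q_{c,a}$ count the free rounds of type $c$ in which arm $a$ is pulled. Let $\varphi_m$ be the density of $\mathcal N(0,\mathrm{diag}(1/m_a))$. The next proposition separates the policy from the latent state, as the alpha vectors of Smallwood and Sondik (1973) do in Lee et al. (2023).

**Proposition A.1.** *For every policy $\pi$ there are functions $f^\pi_{c,a}:\mathbb R^K\to[0,m_a]$ such that, for all $\theta$,*

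$$
\mathbb E_\theta Q_{c,a}=\int f^\pi_{c,a}(y)\,\varphi_m(y-\theta)\,dy.
$$

*Proof.* A round of type $c$ has $n_b<m_b$ for all $b$, and counts never decrease. Hence $Q_{c,a}\le m_a$, and $Q_{c,a}$ is determined by the seed and the first $m_b$ entries of each row $b$. The means of these truncated rows have density $\varphi_m(\cdot-\theta)$. The residuals about the means are independent of the means, and their law does not depend on $\theta$. Define $f^\pi_{c,a}(y)$ by setting the means to $y$ and averaging $Q_{c,a}$ over the residuals and the seed. ∎

## B Proof of Theorem 4.2

### B.1 High-probability event

Let $\mathcal E$ be the event that, for every $a$ and $1\le n\le T$, the mean of the first $n$ entries of row $a$ is within $\sqrt{L_0/(n+1)}$ of $\theta_a$. A Gaussian tail bound and a union bound give

$$
\mathbb P(\mathcal E^c)\le2KTe^{-L_0/4}\le\frac1{TN}. \tag{5}
$$

On $\mathcal E$ we have $|\mu_a-\theta_a|\le w_a$ in every round, including when $n_a=0$. Therefore $\lambda\le\theta_\star:=\max_a\theta_a$, and every best arm is plausible.

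### B.2 The cost of the guard

**Lemma B.1.** *On $\mathcal E$, every round has $s\le\bar s:=r+\epsilon D/(8K\sqrt L)$, and*

$$
\sum_{\text{forced rounds}}4w_j\le8K\sqrt L\,r+\epsilon D. \tag{6}
$$

*Moreover,*

$$
V(\pi,\theta)\le\frac{F(\pi,\theta)+8K\sqrt L\,r}{1-\epsilon}+\frac1N.
$$

*Proof.* On $\mathcal E$ we have $n_a(\lambda-\mu_a-w_a)\le n_a\Delta_a\le D$. Thus $\rho\le D$ and $s\le\bar s$. The forced pulls of an arm $j$ occur at distinct values of $n_j+1\le\bar s^2$. They contribute at most $\sum_{1\le k\le\bar s^2}4\sqrt{L/k}\le8\sqrt L\,\bar s$. Summing over arms proves (6).

A settled round pulls a best arm. In a forced round, a best arm $a_\star$ is plausible, so $w_{a_\star}\le w_j$ and

$$
\theta_\star\le\lambda+2w_{a_\star}\le\mu_j+3w_j\le\theta_j+4w_j.
$$

By (6), on $\mathcal E$ the quantity $(1-\epsilon)D$ is at most the regret of the free rounds plus $8K\sqrt L\,r$. Off $\mathcal E$, use $D\le T$ and (5). ∎

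### B.3 Counting addresses

For $c=(m,R)$, put $\rho_R=8K\sqrt L\,R/\epsilon$. Let $\Theta_c$ be the set of $\theta\in[0,1]^K$ for which some $z\in[-2\sqrt L,1]$ satisfies:

1. $|\theta_a-z|\le3\sqrt{L/m_a}$ for at least two arms;
2. $|\theta_a-z|\le3\sqrt{L/m_a}+4\rho_R/m_a$ for every arm;
3. $\theta_\star\le z+4\sqrt L/R$.

This set does not depend on the policy.

**Lemma B.2.**

*(a) If a free round has type $c$ and $|\mu_a-\theta_a|\le w_a$ for all $a$, then $\theta\in\Theta_c$.*

*(b) For all $\theta\in\Theta_c$ and all $a$, we have $m_a\Delta_a(\theta)\le40K\sqrt L\,T/(\epsilon R)$.*

*(c) The set $\Theta_c$ is covered by at most $4K^2\sqrt{LT}$ boxes $\prod_aI_a$. In each box, $\sqrt{m_a}\,|I_a|\le8\sqrt L$ for two arms, and $\sqrt{m_a}\,|I_a|\le16\sqrt{KLR/\epsilon}$ for the others.*

*Proof.* (a) Take $z=\lambda$, which lies in $[-2\sqrt L,1]$. By (3), $2w_a\le3\sqrt{L/m_a}$ and $\rho\le\rho_R$. Every arm satisfies

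$$
\lambda-(\lambda-\mu_a-w_a)_+-2w_a\le\theta_a\le\lambda+2w_a.
$$

The positive part vanishes for plausible arms, and a free round has at least two of them. This gives condition 1.

An unpulled arm is plausible, since its upper confidence bound is $\sqrt L\ge1\ge\lambda$. So an implausible arm has $n_a\ge1$ and $m_a\le4n_a$. Its positive part is at most $\rho/n_a\le4\rho_R/m_a$, which gives condition 2.

Finally, a best arm $a_\star$ is plausible. By (3), $w_{a_\star}\le w_j\le2\sqrt L/R$, which gives condition 3.

(b) Conditions 2 and 3, with $m_a\le2T$, give

$$
m_a\Delta_a\le8\sqrt L\,T/R+3\sqrt{2LT}+32K\sqrt L\,R/\epsilon.
$$

Now use $R\le\sqrt T\le T/R$ and $K\ge2$.

(c) Choose the two arms in condition 1, and round $z$ to a grid of spacing $1/\sqrt T$. There are at most $K^2\cdot4\sqrt{LT}$ choices. Rounding moves $z$ by at most $1/\sqrt T\le\sqrt{L/m_a}$. The two chosen coordinates then lie in intervals of length $8\sqrt{L/m_a}$. Each other coordinate lies in an interval of length at most

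$$
\min\big\{1,\ 8\sqrt{L/m_a}+8\rho_R/m_a\big\}
\le8\sqrt{L/m_a}+\sqrt{8\rho_R/m_a}
\le16\sqrt{\frac{KLR}{\epsilon m_a}},
$$

where we used $\min\{1,x\}\le\sqrt x$. ∎

For a centered univariate Gaussian density $\phi$ of standard deviation $\sigma$ and an interval $I$,

$$
\int\sup_{x\in I}\phi(y-x)\,dy=1+\frac{|I|}{\sigma\sqrt{2\pi}}. \tag{7}
$$

Applying this to each coordinate of each box in Lemma B.2(c) gives

$$
\int\sup_{\theta\in\Theta_c}\varphi_m(y-\theta)\,dy\lesssim L^{(K+1)/2}\sqrt T\,(R/\epsilon)^{(K-2)/2}. \tag{8}
$$

### B.4 Proof of the theorem

Take $H=T$ and $\kappa=1$. Define

$$
h_{c,a,y}(\theta)=\mathbf 1\{\theta\in\Theta_c\}\,\Delta_a(\theta)\,\varphi_m(y-\theta),\qquad
F^\circ(\pi,\theta)=\sum_{c,a}\int f^\pi_{c,a}(y)\,h_{c,a,y}(\theta)\,dy.
$$

By Proposition A.1, $F-F^\circ$ is the expected regret of those free rounds whose type $c$ has $\theta\notin\Theta_c$. By Lemma B.2(a), there are none on $\mathcal E$. Hence

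$$
F^\circ\le F\le F^\circ+1/N. \tag{9}
$$

Let $g_{c,a}(y)$ and $\hat g_{c,a}(y)$ be the means of $h_{c,a,y}$ under $G$ and $\hat G$. Since $0\le f^\pi_{c,a}\le m_a$, every policy satisfies

$$
(1-\epsilon)F^\circ(\pi,G)-F^\circ(\pi,\hat G)\le Z_0:=\sum_{c,a}m_a\int\big((1-\epsilon)g_{c,a}-\hat g_{c,a}\big)_+\,dy. \tag{10}
$$

Fix $(c,a,y)$ and drop these indices. If $g=0$, the integrand vanishes. Otherwise, use $(x-\epsilon g)_+\le x^2/(4\epsilon g)$ and $\mathrm{Var}(\hat g)\le g\sup_\theta h(\theta)/N$ to get

$$
\mathbb E\,(g-\hat g-\epsilon g)_+\le\frac{\sup_\theta h(\theta)}{4\epsilon N}.
$$

Integrate over $y$, and apply Lemma B.2(b), (8) and (4):

$$
\mathbb EZ_0\lesssim\sum_{c\in\mathcal C}\frac1{\epsilon N}\cdot\frac{\sqrt L\,T}{\epsilon R}\cdot L^{(K+1)/2}\sqrt T\,(R/\epsilon)^{(K-2)/2}
\le L^{3K/2+2}\epsilon^{-K/2-1}\Psi(N).
$$

Lemma B.1, (9), (10) and (2) now give

$$
\mathrm{Reg}(\mathsf{Guard}(\pi),G)\le\frac{\mathrm{Reg}(\pi,\hat G)+Z_0}{(1-\epsilon)^2}+\frac{8K\sqrt L\,\Psi(N)+2/N}{1-\epsilon}.
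$$

Since $(1-\epsilon)^{-2}\le1+4\epsilon$ and $\Psi(N)\ge1/N$, the first claim follows.

For the second, let $\pi^\star$ be Bayes-optimal for $G$. Then $\mathrm{Reg}(\mathsf{Plan}(\hat G),\hat G)\le\mathrm{Reg}(\pi^\star,\hat G)$, and the right side has expectation $B(G)$. ∎

## C Proof of Theorem 5.1

In this appendix, implicit constants may also depend on $A$.

### C.1 Construction of the priors

Set $\ell=8\log T$, $\beta=1/(640A)$ and $S_{\max}=\sqrt{\beta T/(2\ell)}$. Take $T$ large enough that $S_{\max}\ge4$ and $2KT^{-3}\le\beta$. For a parameter $S\in[4,S_{\max}]$, let

$$
\delta=\frac\beta\ell,\qquad p=\frac{S^2}{\delta T}\le\frac12,\qquad
k_1=\lfloor\beta T\rfloor,\qquad k_a=\lfloor\beta S/K\rfloor\quad(a\ge3).
$$

For $a\ne2$, let $\mathcal X_a$ be a largest grid of spacing $2\sqrt{\ell/k_a}$. It lies in $[1/2,3/4]$ for $a=1$ and in $[0,1/4]$ for $a\ge3$. If $k_a=0$, it is a single point. Each grid has at least $\max\{1,\sqrt{k_a/\ell}/8\}$ points. Thus the address set $\mathcal X=\prod_{a\ne2}\mathcal X_a$ has size

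$$
X\gtrsim\sqrt T\,S^{(K-2)/2}\,\ell^{-(K-1)/2}. \tag{11}
$$

For $x\in\mathcal X$, the tasks $\theta^{x,+}$ and $\theta^{x,-}$ have coordinates $x_a$ for $a\ne2$. Their second coordinates are $x_1+1/S$ and $x_1-1/S$.

Let $q=\min\{1,X/(2Np)\}$. For marks $u\in\{0,1\}^{\mathcal X}$, define $G_u$ as follows.

- With probability $1-q$, the task is the zero vector, on which every policy has zero regret.
- Otherwise, $x$ is uniform on $\mathcal X$. The task is $\theta^{x,+}$ with probability $pu_x$ and $\theta^{x,-}$ with the remaining probability.

We draw the marks independently from $\mathrm{Bernoulli}(\delta)$.

### C.2 A policy that knows the marks

**Lemma C.1.** $\mathbb E_uB(G_u)\le5\beta qS$.

*Proof.* Pull each arm $a\ne2$ exactly $k_a$ times, and round the sample means to an address $\hat x$. If $u_{\hat x}=0$, commit to arm 1. Otherwise pull arm 2 exactly $\lceil\ell S^2\rceil$ times. Then commit to arm 2 if its sample mean exceeds $\hat x_1$, and to arm 1 if not. Exploration takes at most $3\beta T$ rounds.

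Condition on a nonzero task and average over $u$. The regret has four parts.

- Each rounding or comparison errs with probability at most $2e^{-\ell/2}=2T^{-4}$. Errors therefore cost at most $2KT^{-3}\le\beta S$. In the remaining items, no error occurs.
- Arms $3,\dots,K$ cost at most $\beta S$.
- Arm 1 is suboptimal with probability $\delta p=S^2/T$, and it then costs at most $k_1/S$. This contributes at most $\beta S$.
- Testing arm 2 contributes at most $\delta\lceil\ell S^2\rceil/S\le2\beta S$. ∎

### C.3 The tradeoff at one address

**Lemma C.2.** *For every policy $\pi$ and address $x$,*

$$
\mathrm{Reg}(\pi,\theta^{x,-})+\frac{S^2}T\,\mathrm{Reg}(\pi,\theta^{x,+})\ge\frac S{16}.
$$

*Proof.* Let $n$ be the expected number of pulls of arm 2 under $\theta^{x,-}$. If $n\ge S^2/16$, the first term suffices.

Otherwise, the chain rule shows that the KL divergence between the two trajectory laws is $2n/S^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under $\theta^{x,+}$, arm 2 is therefore pulled at most $n+T/4\le T/2$ times in expectation. Every other arm has gap at least $1/S$, so $\mathrm{Reg}(\pi,\theta^{x,+})\ge T/(2S)$. ∎

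### C.4 Proof of the theorem

We absorb the learner's randomness into its output policy. Fix $x$ and all marks other than $u_x$. Let $P_0$ and $P_1$ be the laws of the training sample when $u_x=0$ and $u_x=1$. Their total variation distance is at most $Nqp/X\le1/2$, so the measure $\min(P_0,P_1)$ has mass at least $1/2$.

Integrate Lemma C.2 against this measure. Since $1-\delta\ge1/2$ and $\delta p=S^2/T$,

$$
(1-\delta)\,\mathbb E_{P_0}\mathrm{Reg}(\hat\pi,\theta^{x,-})+\delta p\,\mathbb E_{P_1}\mathrm{Reg}(\hat\pi,\theta^{x,+})\ge\frac S{64}.
$$

Averaging over $x$ and the other marks gives $\mathbb E_u\mathbb E\,\mathrm{Reg}(\hat\pi,G_u)\ge qS/64$. By Lemma C.1 and (11),

$$
\mathbb E_u\big[\mathbb E\,\mathrm{Reg}(\hat\pi,G_u)-A\,B(G_u)\big]\ge\frac{qS}{128}
\gtrsim\min\Big\{S,\ \frac{T^{3/2}S^{K/2-2}}{N\,\ell^{(K+1)/2}}\Big\}.
$$

Let $R$ attain the maximum in (1), and choose $S=\min\{4R,S_{\max}\}$. Then $R/\sqrt\ell\lesssim S\le4R$, so $S^{K/2-2}\gtrsim R^{K/2-2}\ell^{-K/4}$. Since $(K+1)/2+K/4\le K$, the last display is $\gtrsim\Psi(N)/\ell^K$. Some $u$ attains at least the average. ∎

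## D Proof of Theorem 6.1

We prove the bound with factor $1+20\epsilon$ for $\epsilon\le1/100$, and the theorem follows by rescaling. Use the definitions of Appendix A with

$$
L=8KL_0/\epsilon,\qquad r=\Psi(N)+1,\qquad H=\lceil(1-4\epsilon)T\rceil,\qquad\kappa=\epsilon.
$$

Write $\Lambda$ for any factor that is $\lesssim(L_0/\epsilon)^{O(K)}$. In particular, $|\mathcal C|\le\Lambda$.

We may assume that $T\ge4K/\epsilon$, $r<\sqrt T$ and $N\ge|\mathcal C|$. If any of these fails, MOSS meets the bound. In the last case this follows from $\Psi(N)\ge\sqrt T/N$.

### D.1 The algorithm

Assign $N'=\lfloor N/|\mathcal C|\rfloor$ training tasks to each type. In a task assigned to $c=(m,R)$, collect two independent sets of pulls.

1. Pull arm $a$ exactly $m'_a=\lceil(1+\epsilon)m_a\rceil$ times. Call the vector of sample means $Y$.
2. Pull every arm $n_0=\lfloor\epsilon T/K\rfloor$ more times. Call the vector of sample means $\tilde\theta$, and set $\tilde\Delta_a=\max_b\tilde\theta_b-\tilde\theta_a$.

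The number of pulls is at most $(1+\epsilon)^2(H+K)+K+\epsilon T\le(1-\epsilon)T+4K\le T$.

Let $\psi_c$ be the centered Gaussian density with independent coordinates of variances $1/m_a-1/m'_a\ge\epsilon/(2m_a)$. Then $\mathbb E[\psi_c(y-Y)\mid\theta]=\varphi_m(y-\theta)$. Define

$$
\hat J(\pi)=\sum_{c\in\mathcal C}\frac1{N'}\sum_{i\text{ assigned to }c}\ \sum_a\tilde\Delta^i_a\int f^\pi_{c,a}(y)\,\psi_c(y-Y^i)\,dy.
$$

Choose a policy $\tilde\pi$ that minimizes $\hat J$ to within 1. The functions $\hat J(\pi)$ are locally equicontinuous in the data, so this choice can be made measurably from a countable set.

The output $\hat\pi$ runs $\mathsf{Guard}(\tilde\pi)$ for $H$ rounds. In each later round, it repeats the action of a uniformly random round among the first $H$. Thus

$$
\mathrm{Reg}(\hat\pi,G)=\frac TH\,V(\tilde\pi,G)\le\frac{V(\tilde\pi,G)}{1-4\epsilon}. \tag{12}
$$

### D.2 Bias

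Let $\sigma^2=1/n_0$, so that $\sigma\le1$ and $\sigma^2L_0\le L/(4T)$. Put $b(\theta)=\mathbb E[\max_a\tilde\theta_a\mid\theta]-\theta_\star\ge0$. The constant $b_0=H\,\mathbb E_Gb(\theta)$ does not depend on the policy.

**Lemma D.1.** *For every $\pi$,*

$$
|\mathbb E\hat J(\pi)-b_0-F(\pi,G)|\le\epsilon V(\pi,G)+3K\sqrt L\,r.
$$

*Proof.* We have $\mathbb E[\tilde\Delta_a\mid\theta]=\Delta_a+b(\theta)$. By Proposition A.1, the left side equals the expectation of $b(\theta)$ times the number of rounds that are not free.

In every round and for every arm,

$$
b(\theta)\le\sigma\sqrt{2\log K}\le\sigma\sqrt{L_0}\le w_a/2.
$$

By (6), forced rounds contribute at most $K\sqrt L\,r+\epsilon D$ on $\mathcal E$.

On $\mathcal E$ we also have $|\mu_a-\theta_a|\le w_a/2$, because $L\ge4L_0$. If a settled round occurs, every arm other than the best therefore has $\Delta_a\ge w_a/2\ge\sigma\sqrt{L_0}$. In that case,

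$$
b(\theta)\le\sum_{a\ne a_\star}\mathbb E\big[(\tilde\theta_a-\tilde\theta_{a_\star})_+\mid\theta\big]\le Ke^{-L_0/4}\le1/T.
$$

So settled rounds contribute at most 1 on $\mathcal E$. By (5), the event $\mathcal E^c$ contributes at most $\sqrt L$. Add the three terms and use $r\ge1$. ∎

### D.3 Uniform deviation

**Lemma D.2.** *There is a random variable $Z_1\ge0$ with $\mathbb EZ_1\le\Lambda r$ such that, for all $\pi$,*

$$
|\hat J(\pi)-\mathbb E\hat J(\pi)|\le2\epsilon V(\pi,G)+Z_1.
$$

*Proof.* Call a task assigned to $c$ *typical* if $\theta\in\Theta_c$ and $|Y_a-\theta_a|\le\sqrt{L/m_a}$ for all $a$.

*Atypical tasks.* The integral $\int f^\pi_{c,a}(y)\psi_c(y-Y)\,dy$ is the conditional mean of $Q_{c,a}$ on a simulated table. This table has row means drawn from $\psi_c(\cdot-Y)$ and fresh residuals. Given only $\theta$, it has the law of a true truncated table.

Let $\mathcal B$ be the event that the simulated table violates an inequality defining $\mathcal E$. If $\theta\notin\Theta_c$, Lemma B.2(a) shows that $Q_{c,a}=0$ off $\mathcal B$, for every policy. Also $\sum_aQ_{c,a}\le T$. Hence, uniformly in $\pi$, the summand of an atypical task is at most

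$$
T\max_a\tilde\Delta_a\cdot\Big(\mathbf 1\{\exists a:|Y_a-\theta_a|>\sqrt{L/m_a}\}+\mathbb P(\mathcal B\mid\theta,Y)\Big).
$$

Given $\theta$, each term in parentheses has mean at most $1/(TN)$ and is independent of $\tilde\theta$. Since $\mathbb E[\max_a\tilde\Delta_a\mid\theta]\lesssim1$, the display has mean $\lesssim1$. Atypical tasks therefore change $\hat J(\pi)-\mathbb E\hat J(\pi)$ by at most a policy-independent variable of mean $\lesssim|\mathcal C|$.

*Typical tasks.* Fix $(c,a,y)$ and let $h=\mathbf 1\{\text{typical}\}\,\tilde\Delta_a\,\psi_c(y-Y)$. Let $g$ be its mean and $\hat g$ its average over the $N'$ tasks. Define

$$
g^\circ=\mathbb E_G\big[(\Delta_a+R/T)\,\varphi_m(y-\theta)\big].
$$

Since $\tilde\Delta_a\le\Delta_a+2\|\tilde\theta-\theta\|_\infty$,

$$
\mathbb E[\tilde\Delta_a^2\mid\theta]\le2\Delta_a^2+8K\sigma^2\lesssim(\Delta_a+R/T)(\Delta_a+L/R).
$$

On $\Theta_c$, Lemma B.2(b) gives $m_a(\Delta_a+L/R)\le\Lambda T/R$. Let $\bar\psi_c(y)$ be the supremum of $\psi_c(y-Y)$ over the values of $Y$ possible for typical tasks. Then $m_a\mathbb Eh^2\le\Lambda(T/R)\,g^\circ\bar\psi_c(y)$, and so

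$$
m_a\,\mathbb E\big(|\hat g-g|-\epsilon g^\circ\big)_+\le\frac{m_a\mathbb Eh^2}{4\epsilon g^\circ N'}\le\frac{\Lambda T}{RN}\,\bar\psi_c(y).
$$

Enlarge each interval in Lemma B.2(c) by $\sqrt{L/m_a}$ on both sides and apply (7). This gives $\int\bar\psi_c\le\Lambda\sqrt T\,R^{(K-2)/2}$. By (4), the variable

$$
\sum_{c,a}m_a\int\big(|\hat g-g|-\epsilon g^\circ\big)_+\,dy
$$

has mean at most $\Lambda\Psi(N)$. For every $\pi$, the deviation due to typical tasks is at most this variable plus $\epsilon\sum_{c,a}\int f^\pi_{c,a}\,g^\circ\,dy$. By Proposition A.1,

$$
\sum_{c,a}\int f^\pi_{c,a}\,g^\circ\,dy=F(\pi,G)+\mathbb E\sum_{\text{free rounds}}\frac RT.
$$

On $\mathcal E$, (3), $r\ge1$ and Lemma B.1 give $R\le2s\le2r+D$. Off $\mathcal E$, use $R\le\sqrt T$ and (5). The last display is therefore at most $2V(\pi,G)+3r$. Collecting the policy-independent terms into $Z_1$ completes the proof. ∎

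### D.4 Final steps

Lemma B.1 gives $V\le2F+17K\sqrt L\,r$. Combining this with Lemmas D.1 and D.2, we obtain, for all $\pi$,

$$
|\hat J(\pi)-b_0-F(\pi,G)|\le6\epsilon F(\pi,G)+Z_2,\qquad\mathbb EZ_2\le\Lambda r.
$$

Apply this to $\tilde\pi$ and to a Bayes-optimal policy $\pi^\star$. Since $\hat J(\tilde\pi)\le\hat J(\pi^\star)+1$, and $F(\pi^\star,G)\le B(G)$ by (2),

$$
(1-6\epsilon)F(\tilde\pi,G)\le(1+6\epsilon)B(G)+2Z_2+1.
$$

Finally, Lemma B.1 and (12) give

$$
\mathbb E\,\mathrm{Reg}(\hat\pi,G)\le\frac{1+6\epsilon}{(1-6\epsilon)(1-\epsilon)(1-4\epsilon)}\,B(G)+\Lambda r
\le(1+20\epsilon)B(G)+\Lambda\,(\Psi(N)+1).
$$

∎
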